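# Extended Fiducial Inference Samples the Generalized Fiducial Distribution, Whatever the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended fiducial inference (EFI) imputes the errors of a model by Langevin dynamics while training a neural network to invert the data-generating equation. Its theory holds that the weights converge and that the limiting network carries the uncertainty from the errors to the parameter. We ask what law the samples have under the prescribed step sizes, which make the weights at least as fast as the errors. We show that the weights do not converge, and that their motion is what makes the method work. When the weights are faster than the errors, the samples follow Hannig's generalized fiducial distribution, for any depth, any width and any way of training the hidden layers. For convex losses we prove almost sure convergence to a smoothed form of this distribution. For general smooth models we prove convergence to a diffusion that is reversible for it. For step sizes of the same order, we give an explicit error bound in normal regression, which yields valid intervals when $p/n\to0$. Exact formulas show when the step sizes or the temperature cause undercoverage.

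## 1 Introduction

Fiducial inference seeks a distribution for an unknown parameter without using a prior. Liang, Kim and Sun (2024), henceforth LKS, proposed to compute one with a neural network. Their EFI-DNN algorithm alternates a Langevin step on the latent errors with a gradient step on the weights, and records the network's output at each iteration. The justification has two parts: the weights converge, and the limiting network is an inverse function for the data-generating equation.

The algorithm uses steps of order $k^{-\alpha}$ for the errors and $k^{-\beta}$ for the weights, with $\beta\le\alpha$. The weights are thus never slower than the errors, and they can follow the current errors instead of averaging over them. This raises a question: *what is the law of the recorded samples, and how does it depend on the network?*

We make three contributions.

- *Identification of the limit law.* When the weights are fast, EFI-DNN is a sampler for the generalized fiducial distribution (GFD) of Hannig et al. (2016), and the network drops out. Theorem 3.1 treats convex losses from any starting point. Theorem 3.2 treats nonlinear models, with additive or non-additive noise.

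- *Non-convergence of the weights.* The weights converge to no point, even in a Cesàro sense (Corollary 3.1). The conclusion of Theorem 4.1 of LKS therefore fails in their basic examples. Our results supply a different justification for the method.

- *Frequentist validity and its limits.* For $\alpha=\beta$ in normal regression with known variance, the intervals are asymptotically exact when $p/n\to0$ (Corollary 4.1), the condition anticipated in Remark 10 of LKS. They undercover if the weight step is divided by $n$ (Theorem 4.2). Intervals for an unknown variance are asymptotically exact if and only if the inverse temperature grows faster than the square root of the residual degrees of freedom (Proposition 5.1).

Section 2 describes the two methods and related work. Section 3 finds the limit law, and Section 4 treats step sizes of the same order. Section 5 gives examples, and Section 6 a discussion. The longer proofs are in the appendix.

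## 2 Extended and Generalized Fiducial Inference

The data satisfy $y_i=f(x_i,z_i,\theta)$ for $i=1,\dots,n$, where $\theta\in\mathbb R^p$ and the errors $z_i$ are independent with density $\pi_0=e^{-\psi}$. The data are held fixed. Put $\Psi(z)=\sum_i\psi(z_i)$, and let $\ell(z,\theta)\ge0$ be the fitting error. For continuous data, $\ell=|y-f(z,\theta)|^2$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\operatorname{Av}t_k=M^{-1}\sum_{k=1}^Mt_k$.

**Extended Fiducial Inference.** A network with a linear output layer maps $(y_i,x_i,z_i)$ to
$$\hat\theta_i=b+Vh_i(z_i,u),$$
where $h_i$ is the last hidden layer and $u$ collects the hidden weights. Write $w=(b,V,u)$, $\bar\theta=n^{-1}\sum_i\hat\theta_i$ and $c_i=\hat\theta_i-\bar\theta$. The default energy of LKS is
$$U(z,w)=\ell(z,\bar\theta)+\eta\sum_i|c_i|^2,\qquad\eta>0 .$$
With inverse temperature $\lambda>0$ and full-batch gradients, their Algorithm 1 reads
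$$\begin{aligned}
Z_{k+1}&=Z_k-\epsilon_k\{\nabla\Psi(Z_k)+\lambda\nabla_zU(Z_k,w_k)\}+\sqrt{2\epsilon_k}\,\xi_{k+1},\\
b_{k+1}&=b_k-\gamma_k\lambda\nabla_bU(Z_k,w_k),\\
V_{k+1}&=\Pi_{\mathcal V}\big[V_k-\gamma_k\{\lambda\nabla_VU(Z_k,w_k)+\nabla r(V_k)\}\big].
\end{aligned}\tag{1}$$
Here $\xi_{k+1}\sim N(0,I_n)$ is independent of the past, $e^{-r}$ is the prior on $V$, and $\Pi_{\mathcal V}$ projects onto a set $\mathcal V$. The step sizes are $\epsilon_k=C_\epsilon/(c_\epsilon+k^\alpha)$ and $\gamma_k=C_\gamma/(c_\gamma+k^\beta)$. The $k$th fiducial sample $\bar\theta_k$ is $\bar\theta$ evaluated at $(Z_k,w_k)$, and $\hat\mu_M$ is the empirical law of $\bar\theta_1,\dots,\bar\theta_M$.

**Assumption 1.**

(i) $\mathcal V$ is a compact box containing $0$. The function $r$ is $C^2$, with $V_{jl}\,\partial r/\partial V_{jl}\ge0$ for all entries.

(ii) The hidden weights $u_k$ form an arbitrary adapted sequence in a set on which the $h_i$ are bounded and, for all $V\in\mathcal V$ and $z_i\in\mathbb R$,
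$$|Vh_i|\le B,\qquad(1+|z_i|)\,|V\partial_zh_i|\le B .$$

Part (ii) holds when the weights lie in a compact set, the activation is Lipschitz, and $z_i$ enters through the normal distribution function, as in Assumptions A7 and A9 and Remark S3 of LKS. For ReLU networks, $\partial_zh_i$ is the value returned by backpropagation.

Part (i) allows the flat prior $r=0$. We call the prior *shrinking* if $\langle V,\nabla r(V)\rangle\ge\rho|V|^2$ for some $\rho>0$. The Gaussian mixture prior of LKS is shrinking. The hidden weights may have any prior. We place none on $b$, since that would be a prior on $\theta$ itself.

**Generalized Fiducial Inference.** Let $\ell^*(z)=\min_\theta\ell(z,\theta)$, and let $T(z)$ be the minimizer when it is unique. The GFD is the weak limit, as $t\downarrow0$, of the law of $T(Z)$ given $\ell^*(Z)\le t$, where $Z\sim\pi_0^{\otimes n}$. Define its smoothed version $\mu_\lambda$ by
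$$\pi_\lambda(dz)\propto e^{-\Psi(z)-\lambda\ell^*(z)}\,dz,\qquad\mu_\lambda=\text{law of }T(Z)\text{ for }Z\sim\pi_\lambda .$$
Since $e^{-\lambda\ell^*}=\int_0^\infty1\{\ell^*\le t\}\lambda e^{-\lambda t}dt$, the law $\mu_\lambda$ is a mixture of the conditional laws above. The mixing density is proportional to $e^{-\lambda t}\Pr\{\ell^*(Z)\le t\}$ and concentrates at $0$ as $\lambda\to\infty$. Hence $\mu_\lambda$ converges to the GFD whenever the GFD exists.

**Related Works.** Kim and Liang (2025) and Shih, Jiang and Liang (2025) extend EFI to large models. Both take convergence of the weights from LKS and then study consistency of the limiting network. LKS present EFI as conceptually distinct from generalized fiducial inference. Samplers designed for the GFD include the pretrained network of Li and Hannig (2020) and the manifold MCMC of Liu, Hannig and Murph (2022).

Langevin-driven stochastic approximation of a marginal likelihood estimate is studied by De Bortoli et al. (2021). Kuntz, Lim and Johansen (2023) observe a bias when a single Langevin particle is coupled to gradient descent. That a fast variable tracks its optimum is the classical principle of Borkar (1997). His theorem requires a globally stable equilibrium for the fast variable, which neural network training does not provide.

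We replace that requirement by a regret inequality for the output layer, in the manner of Zinkevich (2003). We also use the empirical measure method of Lamberton and Pagès (2002) and the limit map of Falconer (1983) and Katzenberger (1991). To our knowledge, the law of the EFI samples under these step sizes has not been determined before.

## 3 The Limit Law of the Fiducial Samples

### 3.1 An Identity for the Output Layer

For fixed $z$, the energy is minimized by the constant network $V=0$, $b=T(z)$. The next lemma compares any output layer with a constant one, without reference to the hidden layers.

**Lemma 3.1.** Let $q_i=n^{-1}\nabla_\theta\ell(z,\bar\theta)+2\eta c_i$. Then $\nabla_zU=\nabla_z\ell(z,\bar\theta)+F$, where $F_i=q_i^\top V\partial_zh_i$. For each row $V_j$ of $V$ and each real $t$,
$$(b_j-t)\,\partial_{b_j}U+V_j\cdot\nabla_{V_j}U=(\bar\theta_j-t)\,\partial_{\theta_j}\ell(z,\bar\theta)+2\eta\sum_ic_{ij}^2 .\tag{2}$$

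*Proof.* Since $\sum_ic_i=0$, the gradient of $U$ in $\hat\theta_i$ is $q_i$. The chain rule gives the first claim, together with $\nabla_bU=\sum_iq_i$ and $\nabla_VU=\sum_iq_ih_i^\top$. The left side of (2) is therefore $\sum_iq_{ij}(\hat\theta_{ij}-t)$. Now substitute $\hat\theta_{ij}=\bar\theta_j+c_{ij}$. ∎

### 3.2 Models with a Convex Loss

For a design matrix $X$ of full column rank, put $X^+=(X^\top X)^{-1}X^\top$, $P=XX^+$ and $Q=I-P$.

**Assumption 2.** One of the following holds.

(a) The loss $\ell$ is jointly convex in $(z,\theta)$ and has a Lipschitz gradient, and $\ell(0,\theta)\to\infty$ as $|\theta|\to\infty$. The function $\psi'$ is continuous, grows at most polynomially, and satisfies $t\psi'(t)\to\infty$ as $|t|\to\infty$.

(b) The errors are standard normal and $\ell=|y-X\vartheta-\sigma z|^2$, with $\theta=(\vartheta,\sigma)\in\mathbb R^p$. The matrix $X$ has full column rank, $Qy\ne0$, and $\nu=n-p+1\ge3$.

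Let $O=\mathbb R^n$ in case (a) and $O=\{z:Qz\ne0\}$ in case (b).

In case (b) the drift in (1) is cubic, so we add a safeguard against blow-up. In this subsection only, each coordinate of $Z_k$ and $b_k$ is clipped to $[-R\log(k+2),R\log(k+2)]$, with $R>0$ as large as desired.

**Theorem 3.1.** Suppose Assumptions 1 and 2 hold and $0<\beta<\alpha<1$. For every $\lambda,\eta>0$ and every initial state, the following hold almost surely as $M\to\infty$.

(i) The empirical law of $Z_1,\dots,Z_M$ converges weakly to $\pi_\lambda$.

(ii) $\operatorname{Av}\min\{1,\,U(Z_k,w_k)-\ell^*(Z_k)\}\to0$.

(iii) If $T(z)$ is unique for all $z\in O$, then $\hat\mu_M$ converges weakly to $\mu_\lambda$.

(iv) If the prior is shrinking, then $\operatorname{Av}|V_k|^2\to0$.

The default exponents of LKS, $(\alpha,\beta)=(13/14,4/7)$, are covered. The limit $\mu_\lambda$ involves neither the network nor $\eta$. By (iv), under a shrinking prior the network learns to ignore its inputs, and the fiducial variation comes from the motion of the bias.

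**Corollary 3.1.** Suppose in addition that $n\ge2$, that each $h_i$ is continuous, and that no single $\theta$ minimizes $\ell(z,\cdot)$ for all $z\in O$. Then, almost surely,
$$\liminf_{M\to\infty}\operatorname{Av}\min\{1,|w_k-w^*|\}>0\quad\text{for every }w^* .$$

*Proof.* Otherwise the empirical law of $(Z_k,w_k)$ converges to $\pi_\lambda\otimes\delta_{w^*}$ along a subsequence. By (ii) and continuity, $U(z,w^*)=\ell^*(z)$ for all $z\in O$. At $w^*$ the outputs $\hat\theta_i$ therefore all agree, and their common value minimizes $\ell(z,\cdot)$. But $\hat\theta_1$ depends only on $z_1$, and $\hat\theta_2$ only on $z_2$. The common value is thus constant, a contradiction. ∎

### 3.3 General Smooth Models

Without convexity, gradient descent can remain at a spurious minimum. We therefore start the algorithm at a point of zero energy, which requires no optimization.

**Assumption 3.** The functions $f$ and $\psi$ are smooth, $\ell=|y-f(z,\theta)|^2$, and $p<n$. For each $\theta\in\mathbb R^p$, the equation $f(z,\theta)=y$ has a unique solution $\zeta(\theta)$, and $\zeta$ is smooth and injective. At $(\zeta(\theta),\theta)$, the matrix $A=\partial_zf$ is invertible and $D=\partial_\theta f$ has rank $p$.

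The unnormalized density of the GFD (Hannig et al., 2016, Theorem 1) is the likelihood times a Jacobian:
$$g(\theta)=e^{-\Psi(\zeta(\theta))}\,|\det A|^{-1}\det(D^\top D)^{1/2}.$$
Put $G=\partial\zeta^\top\partial\zeta$, $\Sigma=G^{-1}\partial\zeta^\top$ and $m_j=g^{-1}\sum_l\partial_l\{g\,(G^{-1})_{lj}\}$. For a Brownian motion $W$ in $\mathbb R^n$, consider
$$d\Theta_t=m(\Theta_t)\,dt+\sqrt2\,\Sigma(\Theta_t)\,dW_t,\qquad\Theta_0=\theta_0 .\tag{3}$$
Its generator is $\varphi\mapsto g^{-1}\operatorname{div}(gG^{-1}\nabla\varphi)$, so it is reversible for the GFD.

**Theorem 3.2.** Suppose Assumptions 1 and 3 hold, the prior is shrinking, and (3) does not explode. Run (1) from $(Z_0,b_0,V_0)=(\zeta(\theta_0),\theta_0,0)$, with constant steps $\epsilon,\gamma$ and with $\sqrt\epsilon\,\xi_{k+1}=W_{(k+1)\epsilon}-W_{k\epsilon}$. If
$$\lambda\to\infty,\qquad\lambda^2\gamma\to0,\qquad\lambda^2\epsilon/\gamma\to0,$$
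then $\max_{k\epsilon\le t_0}|\bar\theta_k-\Theta_{k\epsilon}|\to0$ in probability, for every $t_0>0$.

If $g$ is integrable, (3) is ergodic. The empirical law of the samples then converges to the GFD when this limit is followed by $t_0\to\infty$. Thus EFI-DNN realizes Hannig's Jacobian and the preconditioner $G^{-1}$ without computing a determinant or an inverse.

## 4 Step Sizes of the Same Order

Many experiments in LKS use $\alpha=\beta$. We study this case in normal regression with known variance, where $\ell=|y-X\theta-z|^2$, the errors are standard normal, and $X$ has rank $p$. No clipping is used. For every $\lambda$, the law $\mu_\lambda$ equals the exact confidence distribution
$$\mu=N\big(\theta^{\rm ols},(X^\top X)^{-1}\big),\qquad\theta^{\rm ols}=X^+y .$$
Let $\mathbb W_2$ be the Wasserstein distance for the norm $\theta\mapsto|X\theta|$. With $\|X\|$ the operator norm, put
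$$\kappa=\lim_k\gamma_k/\epsilon_k\in(0,\infty],\qquad s=\operatorname{tr}(X^\top X)^{-1},\qquad\Lambda=1+B\max\{\eta,\|X\|^2/n\}^{1/2}.$$

**Theorem 4.1.** Suppose Assumption 1 holds, $0<\beta\le\alpha<1$, and
$$\delta:=(\lambda^{-1}+2\Lambda)(s+B\sqrt s)/\kappa<1 .$$
Then, for every $y$ and every initial state, almost surely,
$$\limsup_{M\to\infty}\mathbb W_2(\hat\mu_M,\mu)\le(1+2\lambda\Lambda)\sqrt{\delta/(1-\delta)} .$$

**Corollary 4.1.** Let $n\to\infty$ and $p/n\to0$. Suppose the eigenvalues of $X^\top X/n$ stay in a compact subset of $(0,\infty)$, and $B,\eta,\lambda,\kappa$ are fixed. Then the coverage of the equal-tailed EFI interval for $v^\top\theta$ tends to its nominal level, uniformly in $\theta$ and $v\ne0$. Here $M\to\infty$ is taken first.

*Proof.* We have $s\asymp p/n$, so the bound of Theorem 4.1 tends to zero uniformly in $y$. The map $\theta\mapsto v^\top(\theta-\theta^{\rm ols})/\{v^\top(X^\top X)^{-1}v\}^{1/2}$ is 1-Lipschitz for $|X\cdot|$ and sends $\mu$ to $N(0,1)$. The standardized endpoints therefore converge uniformly to those of the exact normal interval. ∎

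Some condition on $\kappa$ is necessary.

**Theorem 4.2.** Let $\mathcal V=\{0\}$ and $0<\alpha=\beta<1$. Almost surely, $\hat\mu_M$ converges in $\mathbb W_2$ to
$$N\Big(\theta^{\rm ols},\ \Big(X^\top X+\frac{1+2\lambda}{2\kappa\lambda}I\Big)^{-1}\Big).$$

The samples have the covariance of a ridge posterior but are centered at least squares, so the intervals are always too short.

**Remark 1.** LKS also write the weight update with step $\gamma_k/n$, just before their Algorithm 1. With $\gamma_k=\epsilon_k$, that form gives $\kappa=1/n$. If $X^\top X=nI$ and $\lambda$ is large, the variance in Theorem 4.2 is then about half the correct one. A nominal 95% interval covers about 83% of the time, for every $n$.

**Remark 2.** Theorem 4.2 shows that the weights fail to converge for $\alpha=\beta$ too. The hypothesis of LKS that is violated is Assumption A5, which requires a bound on the solution of a Poisson equation that is uniform along the run. For fixed $b$, the chain $Z_k$ here is an autoregression with coefficient $1-(1+2\lambda)\epsilon_k$. The solution is linear in $z$, with slope of order $1/\epsilon_k$.

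## 5 Illustrative Examples

### 5.1 Linear Regression with Unknown Variance

Under Assumption 2(b), the limit in Theorem 3.1 is explicit. Let $\mathrm{RSS}=|Qy|^2$.

**Proposition 5.1.** Under $\mu_\lambda$, the pair $(\vartheta,\sigma^2)$ has the representation
$$\sigma^2=\frac{(1-\omega)\,\mathrm{RSS}}{\chi^2_\nu},\qquad\vartheta=X^+y+|\sigma|N .$$
Here $\omega$, $\chi^2_\nu$ and $N\sim N(0,(X^\top X)^{-1})$ are independent, and $\omega$ has density proportional to
$$\omega^{(\nu-3)/2}(1-\omega)^{-1/2}e^{-\lambda\,\mathrm{RSS}\,\omega},\qquad0<\omega<1 .$$
Suppose the true variance is $\sigma_0^2$, $\nu\to\infty$, and $\sqrt\nu/\lambda\to c\in[0,\infty]$. Consider the equal-tailed interval for $\sigma^2$ at nominal level $\Pr(|N(0,1)|\le z_*)$. Its coverage tends to
$$\Pr\big(|N(0,1)+\Delta|\le z_*\big),\qquad\Delta=c/(\sqrt8\,\sigma_0^2).$$

*Proof.* The minimizer is $\sigma=\langle Qy,Qz\rangle/|Qz|^2$, $\vartheta=X^+(y-\sigma z)$. Moreover $\ell^*=\mathrm{RSS}\,\omega$, where $\omega$ is the squared sine of the angle between $Qy$ and $Qz$. For standard normal $z$, the vector $Pz$, the length $|Qz|$ and the direction of $Qz$ are independent, and $\omega\sim\mathrm{Beta}((\nu-1)/2,1/2)$. The factor $e^{-\lambda\ell^*}$ changes only the law of the direction. This gives the representation.

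Let $c<\infty$ and $t=2\lambda\,\mathrm{RSS}$, so that $t/\nu\to\infty$ in probability. The variable $t\omega$ has the $\chi^2_{\nu-1}$ density reweighted by $(1-x/t)^{-1/2}$ on $(0,t)$. On $(0,t/2)$ the weight lies in $[1,\sqrt2]$. The unnormalized mass of $(t/2,t)$ is at most $6\Pr(\chi^2_{\nu-1}>t/4)\to0$. Hence $t\omega/\nu\to1$, and $\sqrt{\nu/2}\,\omega\to\Delta$.

The fiducial law of $\sqrt{\nu/2}\log(\nu\sigma^2/\mathrm{RSS})$ therefore tends to $N(-\Delta,1)$. The sampling law of the same quantity at $\sigma_0^2$ tends to $N(0,1)$, which gives the coverage.

Finally, $\omega$ is stochastically decreasing in $\lambda$, so the upper endpoint increases with $\lambda$. The case $c=\infty$ follows by comparison with arbitrarily large finite $c$. ∎

For $\lambda=30$ and $\sigma_0=1$, the formula gives a coverage of 0.94 at $\nu=490$, a setting used in LKS. It gives 0.04 at $\nu=10^5$.

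**Remark 3.** This example separates the GFD from the limit described in Theorem 3.2 of LKS and restated by Kim and Liang (2025). That limit is $\pi_0^{\otimes n}$ restricted to the zero-energy set, with respect to surface measure. Up to a null set, the zero-energy set is here the span of $y$ and the columns of $X$, so the restriction gives $\mathrm{RSS}/\sigma^2\sim\chi_1^2$. Proposition 5.1 gives the classical $\chi^2_\nu$ as $\lambda\to\infty$, which LKS obtain in their Example 1 by a separate calculation.

### 5.2 Logistic Regression

Take logistic errors and the squared ReLU loss $\ell=\sum_i\{(2y_i-1)(z_i-x_i^\top\theta)\}_+^2$. Assumption 2(a) holds if the data overlap, that is, if no $\theta\ne0$ satisfies $(2y_i-1)x_i^\top\theta\ge0$ for all $i$.

As $\lambda\to\infty$, $\pi_\lambda$ tends to $\pi_0^{\otimes n}$ conditioned on the polytope $\{\theta:\ell(z,\theta)=0\}$ being nonempty. By Theorem 3.1(i) and (ii), the algorithm samples this random polytope and reports a point of it, as generalized fiducial inference does for discrete data. The network can affect only which point is reported.

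## 6 Discussion

Under its prescribed step sizes, EFI-DNN does not learn a fixed inverse function. It keeps refitting the parameter to the current errors, and this produces the generalized fiducial distribution. The quantities that govern its accuracy are the step ratio and the temperature. The theorems apply to the constant network as well, so the same limit is available without any hidden layers.

We have not treated momentum samplers, the alternative energy EFI-a, or a prior on the output bias. For $\alpha=\beta$, our results are confined to normal regression with known variance. The law of the samples in nonlinear models at a finite step ratio remains open.

## Appendix

Write $E_k$ for conditional expectation given the first $k$ iterations. The constants $c,C>0$ may change from line to line. Unless stated otherwise, $\ell$ and its gradients are evaluated at $(Z_k,\bar\theta_k)$.

### §1 Proof of Theorem 3.1

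Call a sequence *tame* if it is bounded in absolute value by a deterministic sequence $k^{o(1)}$. By clipping, $Z_k$, $b_k$ and all gradients in (1) are tame. We use two standard facts.

- If $t_k$ is tame, summation by parts gives $\operatorname{Av}(t_{k+1}-t_k)/\epsilon_k\to0$. The same holds with $\gamma_k$.
- Martingale differences with conditional variances $O(k^a)$, where $a<1$, have averages tending to zero almost surely.

All limits in this section are almost sure. Put $a_k=\nabla\Psi(Z_k)+\lambda\nabla_zU(Z_k,w_k)$.

**Lemma S1.** For $\phi\in C_c^\infty(\mathbb R^n)$, $\operatorname{Av}\{\Delta\phi(Z_k)-\nabla\phi(Z_k)\cdot a_k\}\to0$. Moreover, $\limsup\operatorname{Av}Z_k\cdot a_k\le n$.

*Proof.* For large $k$, clipping does not change the value of $\phi$. Taylor's formula gives
$$E_k\phi(Z_{k+1})-\phi(Z_k)=\epsilon_k(\Delta\phi-\nabla\phi\cdot a_k)+O(\epsilon_k^{3/2}k^{o(1)}),\tag{S1}$$
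and the conditional variance of $\phi(Z_{k+1})$ is $O(\epsilon_k)$. Divide by $\epsilon_k$ and apply the two facts, using $\alpha<1$.

For the second claim, apply the same argument to $|z|^2$. Clipping decreases it. Before clipping, its increment has conditional mean $2\epsilon_k(n-Z_k\cdot a_k)+\epsilon_k^2|a_k|^2$ and conditional variance at most $\epsilon_kk^{o(1)}$. ∎

**Lemma S2.** Let $\chi\equiv1$ or $0\le\chi\in C_c^\infty(\mathbb R^n)$. Fix a coordinate $j$ and a real $t$, and let $H_k$ be the value at iteration $k$ of
$$(\bar\theta_j-t)\,\partial_{\theta_j}\ell+2\eta\sum_ic_{ij}^2+\lambda^{-1}V_j\cdot\nabla_{V_j}r .$$
Then $\limsup\operatorname{Av}\chi(Z_k)H_k\le0$.

*Proof.* Let $\Phi_k$ be the value of $(b_j-t)^2+|V_j|^2$ at iteration $k$, and let $\chi_k=\chi(Z_k)$. For large $k$, the projections do not increase $\Phi_k$. By (2),
$$2\lambda H_k\le(\Phi_k-\Phi_{k+1})/\gamma_k+\gamma_kk^{o(1)} .$$
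Multiply by $\chi_k$ and write
$$\chi_k(\Phi_k-\Phi_{k+1})=(\chi_k\Phi_k-\chi_{k+1}\Phi_{k+1})+\Phi_{k+1}(\chi_{k+1}-\chi_k).$$
After division by $\gamma_k$, the first term averages to zero by the first fact. The variable $\Phi_{k+1}$ is determined at iteration $k$. By (S1), the second term divided by $\gamma_k$ has conditional mean $O(k^{\beta-\alpha+o(1)})$ and conditional variance $O(k^{2\beta-\alpha+o(1)})$. Since $\beta<\alpha<1$, it also averages to zero. ∎

The last two terms of $H_k$ are nonnegative and may be dropped when convenient.

**Step 1: Properties of the loss.** For each compact $K\subset O$:

- $\ell(z,\theta)\to\infty$ as $|\theta|\to\infty$, uniformly for $z\in K$;
- $|\nabla\ell|\le C_K(1+\ell)$ for $z\in K$;
- $\ell^*$ is $C^1$ on $O$.

In case (b) these follow from the least squares formulas. In case (a), the first follows from $2\ell(0,\theta/2)\le\ell(z,\theta)+\ell(-z,0)$. The second holds because a nonnegative function with Lipschitz gradient satisfies $|\nabla\ell|^2\le C\ell$. For the third, $\ell^*$ is convex and is touched from above at each point by a $C^1$ function, so it is $C^1$.

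At any minimizer $\theta$, we have $\nabla_\theta\ell(z,\theta)=0$ and $\nabla_z\ell(z,\theta)=\nabla\ell^*(z)$. Put $\mathcal E=U-\ell^*\ge0$. By Lemma 3.1,
$$|\nabla_zU-\nabla\ell^*|\le|\nabla_z\ell-\nabla\ell^*|+B|\nabla_\theta\ell|+2\eta B\sum_i|c_i| .$$
The right side is continuous in $(z,\bar\theta,c_1,\dots,c_n)$ and vanishes where $\mathcal E=0$. For $z\in K$ it is at most $C_K(1+\mathcal E)$, and the sublevel sets of $\mathcal E$ are compact. Hence, for every $\delta>0$,
$$|\nabla_zU-\nabla\ell^*|\le\delta+C_{K,\delta}\,\mathcal E\qquad(z\in K).\tag{S2}$$

**Step 2: Tracking.** Fix $\theta'$ and sum Lemma S2 over $j$, with $t=\theta'_j$. Convexity in $\theta$ gives
$$\limsup\operatorname{Av}\chi(Z_k)\big\{U(Z_k,w_k)-\ell(Z_k,\theta')+\lambda^{-1}\langle V_k,\nabla r(V_k)\rangle\big\}\le0 .\tag{S3}$$
Cover $K$ by finitely many balls in $O$, on each of which $\ell(\cdot,\theta')\le\ell^*+\delta$ for some $\theta'$. Apply (S3) to smooth functions $\chi_l\ge0$ supported in these balls, with $1_K\le\sum_l\chi_l\le1$. Summing and letting $\delta\to0$ gives
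$$\operatorname{Av}1_K(Z_k)\big\{\mathcal E_k+\lambda^{-1}\langle V_k,\nabla r(V_k)\rangle\big\}\to0 .\tag{S4}$$

**Step 3: No mass escapes to infinity.** In case (a), write $\vartheta=\theta$. In both cases $\ell$ is jointly convex in $(z,\vartheta)$, and its value $\ell_0$ at $(z,\vartheta)=(0,0)$ is a constant. Hence
$$z\cdot\nabla_z\ell+\vartheta\cdot\nabla_\vartheta\ell\ge\ell-\ell_0 .$$
Lemma S2 with $\chi\equiv1$ and $t=0$ gives $\limsup\operatorname{Av}\bar\vartheta_k\cdot\nabla_\vartheta\ell\le0$. Assumption 1 gives $|z\cdot F|\le B|\nabla_\theta\ell|+C$. Combining these with the second claim of Lemma S1,
$$\limsup\operatorname{Av}\{Z_k\cdot\nabla\Psi(Z_k)+\lambda\ell-\lambda B|\nabla_\theta\ell|\}\le C .$$

In case (a), $B|\nabla_\theta\ell|\le\ell+C$. In case (b), $\lambda B|\nabla_\theta\ell|\le|z|^2/2+C(1+\ell)$ and $z\cdot\nabla\Psi=|z|^2$. Also in case (b), (S3) with $\chi\equiv1$ and $\theta'=0$ gives
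$$\limsup\operatorname{Av}\ell\le|y|^2 .\tag{S5}$$
In both cases, then, $\operatorname{Av}Z_k\cdot\nabla\Psi(Z_k)$ is bounded. The function $z\cdot\nabla\Psi(z)$ is bounded below and tends to infinity, so the empirical laws of $Z_k$ are tight in $\mathbb R^n$.

**Step 4: No mass escapes to $\{Qz=0\}$ in case (b).** For $0<\delta<1$, let $N_\delta=(\delta^2+|Qz|^2)^{1/2}$. Then
$$0\le N_\delta-\delta\le|Qz|,\qquad\nabla N_\delta=Qz/N_\delta,\qquad\Delta N_\delta\ge(\nu-1)/N_\delta .$$
Let $e=y-X\vartheta-\sigma z$. We have $\nabla_z\ell=-2\sigma e$ and $\sigma Qz=Qy-Qe$, so $|Qz|\,|\nabla_z\ell|\le C(1+\ell)$.

Fix $0\le\chi\in C_c^\infty(\mathbb R^n)$ and apply Lemma S1 to $\phi=\chi\cdot(N_\delta-\delta)$. In the expansion of $\Delta\phi-\nabla\phi\cdot a_k$, all terms except $\chi\Delta N_\delta$ and $-\lambda(\chi/N_\delta)\,Qz\cdot\nabla_z\ell$ are bounded by $C_\chi(1+\ell)$, uniformly in $\delta$. By (S5),
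$$(\nu-1)\limsup\operatorname{Av}\frac{\chi}{N_\delta}\le C_\chi+\lambda\limsup\operatorname{Av}\frac{\chi}{N_\delta}\,Qz\cdot\nabla_z\ell .$$
With $\theta'=(X^+y,0)$, direct calculation gives
$$Qz\cdot\nabla_z\ell=-2(Qy-Qe)\cdot e=(\theta-\theta')\cdot\nabla_\theta\ell-2|Pe|^2 .$$
By Lemma S2 with the weight $\chi/N_\delta$, the last upper limit is at most zero. Therefore
$$\limsup\operatorname{Av}\chi(Z_k)1\{|QZ_k|\le\delta\}\le C_\chi\delta .$$
Together with Step 3, this shows that the empirical laws are tight in $O$.

**Step 5: Identification.** Let $H=\Psi+\lambda\ell^*$. Apply Lemma S1, (S2) and (S4) to a countable dense family of test functions. Almost surely, every limit point $\pi$ of the empirical laws is a probability measure on $O$ with
$$\int(\Delta\phi-\nabla H\cdot\nabla\phi)\,d\pi=0\qquad\text{for all }\phi\in C_c^\infty(O).$$
A measure solving such an equation with locally bounded drift has a continuous density in $W^{1,2}_{\rm loc}$ (Bogachev, Krylov and Röckner, 2001). Write this density as $ve^{-H}$. Then $\int\nabla v\cdot\nabla\phi\,e^{-H}=0$. Taking $\phi=\chi^2/(1+v)$ with $\chi\in C_c^\infty(O)$ gives
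$$\int\chi^2|\nabla\log(1+v)|^2e^{-H}\le4\int|\nabla\chi|^2e^{-H}.$$

We can let $\chi\to1$ locally while the right side tends to zero. A cutoff at radius $L$ costs $O(L^{-2})$, because $e^{-H}$ is integrable. In case (b), for fixed $L$, a further cutoff at $|Qz|\asymp\delta$ costs $O(\delta^{\nu-2})$. Hence $v$ is constant on the connected set $O$, and $\pi=\pi_\lambda$. This proves (i).

Parts (ii) and (iv) follow from (S4) and tightness in $O$. If the minimizer is unique, Step 1 shows that $T$ is continuous on $O$. It also shows that $|\bar\theta-T(z)|\to0$ as $\mathcal E\to0$, uniformly for $z\in K$. Part (iii) then follows from (i) and (ii). ∎

### §2 Proof of Theorem 3.2

**Step 1: Geometry.** Fix $R>|\theta_0|$, and let $\mathcal Z=\zeta(\{|\theta|<R+2\})$. This is an embedded manifold, with $\partial\zeta=-A^{-1}D$. At $(\zeta(\theta),\theta)$ we have $\nabla^2_\theta\ell=2D^\top D\succ0$. The implicit function theorem gives a smooth local minimizer $T(z)$ on a neighborhood $\mathcal U$ of $\mathcal Z$, with $T\circ\zeta=\mathrm{id}$. In this section $T$ denotes that map, and $\ell^\circ(z)=\ell(z,T(z))$.

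On $\mathcal Z$,
$$\nabla^2\ell^\circ=2A^\top\{I-D(D^\top D)^{-1}D^\top\}A .$$
The kernel of this matrix is the tangent space of $\mathcal Z$. By Jacobi's complementary minor identity applied to $AA^\top$, the product of its nonzero eigenvalues is
$$2^{n-p}(\det A)^2\det G\,/\det(D^\top D).$$
Surface measure on $\mathcal Z$ is $(\det G)^{1/2}d\theta$. Laplace's method (Hwang, 1980) therefore gives, for continuous $\phi$ with compact support in $\mathcal U$,
$$t^{(n-p)/2}\int\phi\,e^{-\Psi-t\ell^\circ}dz\ \longrightarrow\ C\int(\phi\circ\zeta)\,g\,d\theta\qquad(t\to\infty).\tag{S6}$$

Near a manifold of minima whose Hessian is positive definite in the normal directions, the limit of the gradient flow depends smoothly on the starting point (Falconer, 1983; see also Katzenberger, 1991). Shrink $\mathcal U$ and write this limit, for $\ell^\circ$, as $\zeta(\Xi(z))$. Then $\Xi\circ\zeta=\mathrm{id}$ and $\partial\Xi\,\nabla\ell^\circ=0$. Differentiating the last identity on $\mathcal Z$ shows that $\partial\Xi$ annihilates the normal space. Hence $(\partial\Xi)\circ\zeta=\Sigma$.

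Let $\mathcal L=\Delta-\nabla\Psi\cdot\nabla$. For $\chi\in C_c^\infty(\mathcal U)$, integration by parts gives
$$\int\chi\,\mathcal L\Xi_j\,e^{-\Psi-t\ell^\circ}dz=-\int\nabla\chi\cdot\nabla\Xi_j\,e^{-\Psi-t\ell^\circ}dz .$$
Apply (S6) to both sides and integrate by parts in $\theta$. This yields $(\mathcal L\Xi)\circ\zeta=m$.

Let $K$ and $K'$ be the closed $\delta$- and $2\delta$-neighborhoods of $\zeta(\{|\theta|\le R+1\})$. For small $\delta$, we have $K'\subset\mathcal U$, and on $K'$
$$\ell^\circ\asymp|\nabla\ell^\circ|^2\asymp|z-\zeta(\Xi(z))|^2 .$$
Extend $T$, $\Xi$ and $\ell^\circ\ge0$ from $K'$ to smooth, compactly supported functions.

**Step 2: The weights track the minimizer.** Put $d_k=(V_k,\,b_k-T(Z_k))$ and $\Phi_k=|d_k|^2$. Let $\tau$ be the first $k$ at which $Z_k\notin K$, or $\Phi_k>\delta^2$, or $(k+1)\epsilon>t_0$.

Let $k<\tau$. Since the $h_i$ are bounded, $|\bar\theta_k-T(Z_k)|$, $|c_i|$ and $|q_i|$ are at most $C\sqrt{\Phi_k}$. So is $|\nabla_zU-\nabla\ell^\circ|$. Let $\Gamma_k=(\lambda\nabla_VU+\nabla r,\ \lambda\nabla_bU)$. For small $\delta$ and $\lambda\ge1$, identity (2), local strong convexity and the shrinking prior give
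$$\langle d_k,\Gamma_k\rangle\ge c\lambda|\bar\theta_k-T(Z_k)|^2+\rho|V_k|^2\ge c\Phi_k,\qquad|\Gamma_k|\le C\lambda\sqrt{\Phi_k}.$$
Since $\lambda^2\gamma\to0$, it follows that $|V_{k+1}|^2+|b_{k+1}-T(Z_k)|^2\le(1-c\gamma)\Phi_k$.

The increment of $T(Z_k)$ has conditional mean $O(\epsilon\lambda)$, second moment $O(\epsilon)$ and fourth moment $O(\epsilon^2)$. Using $\lambda^2\epsilon/\gamma\to0$, we obtain
$$\begin{aligned}
E_k\Phi_{k+1}&\le(1-c\gamma)\Phi_k+C\epsilon\lambda\sqrt{\Phi_k}+C\epsilon\le(1-c\gamma/2)\Phi_k+C\epsilon,\\
E_k\Phi_{k+1}^2&\le\Phi_k^2+C\epsilon\lambda\Phi_k+C\epsilon^2 .
\end{aligned}$$
As $\Phi_0=0$, the first line gives $E[\Phi_k1_{k<\tau}]\le C\epsilon/\gamma$. Summing the second then gives $E\Phi_\tau^2\le C(\lambda\epsilon/\gamma+\epsilon)\to0$.

**Step 3: The errors stay near $\mathcal Z$.** For $\phi\in C_c^\infty$ and $k<\tau$, Taylor's formula gives
$$E_k\phi(Z_{k+1})-\phi(Z_k)=\epsilon(\mathcal L\phi-\lambda\nabla\ell^\circ\cdot\nabla\phi)(Z_k)+\epsilon\,\mathrm{err}_k,\tag{S7}$$
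where $|\mathrm{err}_k|\le C\lambda(\sqrt{\Phi_k}+\sqrt\epsilon)$. By Step 2, $\max_kE[\mathrm{err}_k^21_{k<\tau}]\to0$.

Summing (S7) for $\phi=\ell^\circ$ gives $\epsilon E\sum_{k<\tau}\ell^\circ(Z_k)\le C/\lambda$. For $\phi=(\ell^\circ)^2$, we have $\mathcal L\phi\le C\ell^\circ$ and $\nabla\ell^\circ\cdot\nabla\phi\ge0$ on $K$. Summing (S7) again gives $E\,\ell^\circ(Z_\tau)^2\to0$.

**Step 4: Motion along $\mathcal Z$.** Let $Y_k=\Xi(Z_k)$. For $\phi=\Xi_j$, the term $\lambda\nabla\ell^\circ\cdot\nabla\phi$ in (S7) vanishes. By Step 1, for $k<\tau$,
$$Y_{k+1}=Y_k+\epsilon\,m(Y_k)+\sqrt{2\epsilon}\,\Sigma(Y_k)\xi_{k+1}+\epsilon I_k+J_{k+1}.$$
Here $|I_k|\le C\sqrt{\ell^\circ(Z_k)}+|\mathrm{err}_k|$, and $J_{k+1}$ is a martingale difference with $E_k|J_{k+1}|^2\le C\epsilon\{\ell^\circ(Z_k)+\epsilon\}$. By Step 3 and Doob's inequality, the largest partial sum of $\epsilon I_k+J_{k+1}$ up to $\tau$ tends to zero in $L^2$.

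Modify $m$ and $\Sigma$ outside $\{|\theta|\le R+2\}$ so that they are globally Lipschitz. Gronwall's lemma and the strong convergence of the Euler scheme then apply. They give $\max_{k\le\tau}|Y_k-\Theta_{k\epsilon}|\to0$ in probability on the event $\Omega_R=\{\sup_{t\le t_0}|\Theta_t|\le R\}$.

The steps of $Z_k$ before $\tau$ are uniformly small in probability. So on $\Omega_R$, outside an event of vanishing probability,
$$Z_\tau\in K',\qquad|Z_\tau-\zeta(Y_\tau)|<\delta,\qquad|Y_\tau|\le R+1,\qquad\Phi_\tau\le\delta^2 .$$
Then $Z_\tau\in K$, so $\tau$ is the time horizon. Moreover $|\bar\theta_k-Y_k|\le C\delta$ for $k\le\tau$, with $C$ independent of small $\delta$. Let $\delta\to0$ and then $R\to\infty$. ∎

### §3 Proofs of Theorems 4.1 and 4.2

**Lemma S3.** Let $Y_{k+1}=(I-\epsilon_kA_k)Y_k+\sqrt{2\epsilon_k}\,L\xi_{k+1}$, with a deterministic start and $0<\alpha<1$. Suppose the deterministic matrices $A_k$ converge to a matrix $A$ whose eigenvalues have positive real parts. Then the empirical law of $Y_k$ converges almost surely in $\mathbb W_2$ to $N(0,\Omega)$, where $A\Omega+\Omega A^\top=2LL^\top$.

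*Proof.* In a suitable Euclidean norm, $\|I-\epsilon_kA_k\|\le1-c\epsilon_k$ for large $k$. Hence $EY_k\to0$ and $\operatorname{Cov}Y_k\to\Omega$. Also $\|\operatorname{Cov}(Y_j,Y_k)\|\le Ce^{-c(k-j)\epsilon_M}$ for $j\le k\le M$.

The process is Gaussian, so Wick's formula gives the same covariance bound for $\phi(Y_k)$, for any polynomial $\phi$. Thus $\operatorname{Av}\phi(Y_k)$ has variance $O(M^{\alpha-1})$. By the Borel–Cantelli lemma, it converges along $M=l^a$ for an integer $a>1/(1-\alpha)$. For $\phi\ge0$, monotonicity of the sums extends the convergence to all $M$. Every polynomial is a difference of nonnegative ones, so all moments converge. ∎

**Proof of Theorem 4.1.** Here $T(z)=\theta^{\rm ols}-X^+z$, and
$$\mathcal E=U-\ell^*=|X(\bar\theta-T)|^2+\eta\sum_i|c_i|^2 .$$
Write $\nabla_zU=2Q(z-y)+J$, where $J=2X(\bar\theta-T)+F$. Since $\sum_i|q_i|^2\le4\max\{\eta,\|X\|^2/n\}\,\mathcal E$, we have $|J|\le2\Lambda\sqrt{\mathcal E}$. Put $x_M=(\operatorname{Av}\mathcal E_k)^{1/2}$. We do not assume that $x_M$ is bounded.

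*The errors.* The sequence $S_k=T(Z_k)-\theta^{\rm ols}$ satisfies
$$S_{k+1}=S_k+\epsilon_kI_k-\sqrt{2\epsilon_k}\,X^+\xi_{k+1},\qquad I_k=-S_k+\lambda X^+J_k .$$
Let $S_k'$ solve the same recursion without $J_k$, from the same start, and let $S_k''=S_k-S_k'$. By Lemma S3, the empirical law of $\theta^{\rm ols}+S_k'$ tends to $\mu$, and $\operatorname{Av}|S'_k|^2\to s$.

Once $\epsilon_k\le1$, convexity gives
$$|XS''_{k+1}|^2\le(1-\epsilon_k)|XS_k''|^2+\epsilon_k\lambda^2|J_k|^2 .$$
Divide by $\epsilon_k$ and sum by parts, using $\epsilon_k^{-1}-\epsilon_{k-1}^{-1}\to0$. With $\|X^+\|\le\sqrt s$, this yields
$$\begin{aligned}
(\operatorname{Av}|XS_k''|^2)^{1/2}&\le2\lambda\Lambda x_M+o(1+x_M),\\
(\operatorname{Av}|I_k|^2)^{1/2}&\le\sqrt s\,(1+4\lambda\Lambda x_M)+o(1+x_M).
\end{aligned}\tag{S8}$$

*The weights.* Let $\Phi_k=|V_k|^2+|b_k-T(Z_k)|^2$ and $v_k=b_{k+1}-T(Z_k)$. Then
$$\Phi_k\le C(1+\mathcal E_k),\qquad|v_k|\le B+(\sqrt s+C\gamma_k)\sqrt{\mathcal E_k}.$$
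The right side of (2), summed over $j$ with $t=T_j(z)$, equals $2\mathcal E$. Consequently
$$\begin{aligned}
\Phi_{k+1}\le{}&\Phi_k-4\lambda\gamma_k\mathcal E_k+2\epsilon_k|v_k||I_k|+2\epsilon_k|X^+\xi_{k+1}|^2+2\sqrt{2\epsilon_k}\,v_k\cdot X^+\xi_{k+1}\\
&+C\gamma_k^2(1+\mathcal E_k)+C\epsilon_k^{3/2}(|I_k|^2+|\xi_{k+1}|^2).
\end{aligned}$$
Divide by $2\gamma_k$ and average. The second line contributes $o(1+x_M^2)$. The telescoping term contributes at most $o(1+x_M^2)$, by summation by parts.

The martingale sum has predictable variation at most $CM^{1+\beta}(1+x_M^2)$. A martingale $N_M$ satisfies $N_M=O(1)+o(\langle N\rangle_M^{a})$ almost surely for every $a>1/2$. Taking $a=1/(1+\beta)$ shows that this term also contributes $o(1+x_M^2)$.

By Cauchy–Schwarz and (S8),
$$\begin{aligned}
2\lambda x_M^2&\le\kappa^{-1}\big\{s+(B+\sqrt s\,x_M)\sqrt s\,(1+4\lambda\Lambda x_M)\big\}+o(1+x_M^2)\\
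&\le\{2\lambda\delta+o(1)\}(1+x_M^2).
\end{aligned}$$
The last step uses $x_M\le(1+x_M^2)/2$. Thus $\limsup x_M^2\le\delta/(1-\delta)$.

Finally, $|X(\bar\theta_k-\theta^{\rm ols}-S_k')|\le\sqrt{\mathcal E_k}+|XS''_k|$. Couple the two empirical laws term by term and apply (S8). ∎

**Proof of Theorem 4.2.** Here $\bar\theta_k=b_k$. Project $Z_k$ and $X(b_k-\theta^{\rm ols})$ onto a left singular vector of $X$ with squared singular value $a$. The pairs obtained from different singular vectors are independent. With $t=2\kappa\lambda a$, each pair satisfies Lemma S3 with $L=(1,0)^\top$ and
$$A=\begin{pmatrix}1+2\lambda&2\lambda\\ t&t\end{pmatrix},\qquad\Omega=\frac1{1+2\lambda+t}\begin{pmatrix}1+t&-t\\-t&t\end{pmatrix}.$$
The matrix $A$ has positive trace and determinant, and multiplication verifies $A\Omega+\Omega A^\top=2LL^\top$. Apply the lemma to all pairs jointly. Along the corresponding right singular vector, the limiting variance of $b_k$ is
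$$\frac{\Omega_{22}}a=\Big(a+\frac{1+2\lambda}{2\kappa\lambda}\Big)^{-1}.\qquad∎$$
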